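\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ball}{\mathbb{B}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\bx}{\bar x}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lip}{lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{On sharp convergence conditions for the Josephy--Halley method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Josephy--Halley method for a generalized equation
\[
0\in f(x)+F(x)
\]
in Banach spaces, assuming metric regularity of its linearization. The semilocal theorem of Roubal and Valdman bounds the Kantorovich parameter $h$ by a quantity that tends to zero as the normalized Lipschitz constant $\lambda$ of $f''$ grows. We remove the Lipschitz assumption and determine the exact Kantorovich constant $h^*$ of the method. It is the threshold of an explicit scalar recursion, and $0.4040\le h^*\le0.4041$. For $h<h^*$ the method converges, with Q-order $2+p$ if $f''$ is H\"older continuous of order $p$ at the limit. For $h>h^*$ even the classical Halley method can break down on a smooth finite-dimensional equation. We also show that the exact normalized radius of local convergence is $(7-\sqrt{17})/8$. For Lipschitz continuous $f''$ we prove Q-cubic convergence whenever $h\le\frac12(1-5^{-1/\lambda})$. An example shows that, as $\lambda\to0$, this exponentially small distance from Newton's constant $\frac12$ is optimal up to the constant in the exponent.
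\end{abstract}

\section{Introduction}

Halley's method corrects the Newton step by means of the second derivative, and in return it converges cubically. We ask how much this correction restricts the choice of the starting point. We work with the generalized equation
\begin{equation}\label{eqGE}
0\in f(x)+F(x),
\end{equation}
where $X$ and $Y$ are Banach spaces, $f:X\to Y$ is smooth and $F:X\tto Y$ has a closed graph. Newton's method for \eqref{eqGE} is due to Josephy \cite{J}; see \cite{CDPRV,DR} for its theory under metric regularity. Roubal and Valdman \cite{RV} introduced the \emph{Josephy--Halley method}
\begin{equation}\label{eqJH}
\left\{\begin{aligned}
0&\in f(x_k)+f'(x_k)(u_{k+1}-x_k)+F(u_{k+1}),\\
0&\in f(x_k)+\bigl(f'(x_k)+\tfrac12f''(x_k)(u_{k+1}-x_k)\bigr)(x_{k+1}-x_k)+F(x_{k+1}),
\end{aligned}\right.\qquad k=0,1,2,\dots
\end{equation}
The first inclusion is the predictor and the second is the corrector. For $F\equiv\{0\}$ this is Halley's method.

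Two results are given in \cite{RV}. Theorem 3.1 there gives convergence of order $2+p$ from a sufficiently small neighborhood of a solution when $f''$ is H\"older continuous of order $p$. Theorem 4.1 there is semilocal. Let $\kappa$ be the regularity constant of the linearization at $x_0$, let $\eta/\kappa$ bound the initial residual, and let $\ell_1$ and $\ell_2$ be a bound and a Lipschitz constant of $f''$ on a ball around $x_0$. In terms of the scale-free numbers
\[
h:=\kappa\ell_1\eta\qquad\text{and}\qquad\lambda:=\frac{\ell_2}{\kappa\ell_1^2},
\]
that theorem asserts R-cubic convergence if
\begin{equation}\label{eqCubic}
h<h_{\rm cub}(\lambda):=\max_{t\ge0}\Bigl(t-\frac{t^2}2-\frac{\lambda t^3}6\Bigr)
=\frac{2(1+2\sqrt{1+2\lambda})}{3(1+\sqrt{1+2\lambda})^2}.
\end{equation}
We have $h_{\rm cub}(\lambda)\to0$ as $\lambda\to\infty$, and $\frac12-h_{\rm cub}(\lambda)\sim\lambda/6$ as $\lambda\to0$. Newton's method needs only $h\le\frac12$.

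For equations, \eqref{eqCubic} is the standard criterion obtained from a cubic majorant, and there it suffices that $\ell_1$ bounds $f''$ at $x_0$; see \cite{LX} and its references. Other criteria involving a Lipschitz or center Lipschitz constant of $f''$ are in \cite{AR,CM}. Convergence for equations under a bound on $\|f''\|$ alone was proved by recurrence relations in \cite{GH}; see also \cite{EH06,EH07}. That technique carries estimates of the residual and of the inverse derivative from one Halley iterate to the next, and it leads to the sufficient condition $h<(4-\sqrt6)/5\approx0.3101$. To our knowledge, the best constant has not been determined before, even for equations.

Our aim is to determine it. Let $h_{\rm opt}(\lambda)$ be the best bound on $h$ that guarantees convergence of \eqref{eqJH}; the precise definition is in Section \ref{secExamples}. We construct a constant $h^*\in[0.4040,0.4041]$ and prove that
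\begin{gather}
h_{\rm opt}(\lambda)\ge h^*\quad\text{for all }\lambda>0,\qquad\lim_{\lambda\to\infty}h_{\rm opt}(\lambda)=h^*,\label{eqMain1}\\
9^{-722/\lambda}\le1-2h_{\rm opt}(\lambda)\le5^{-1/\lambda}\quad\text{for all }\lambda\in(0,1].\label{eqMain2}
\end{gather}
For $h<h^*$ no Lipschitz or H\"older continuity of $f''$ is needed for convergence. The resulting bound on $h$ is larger than \eqref{eqCubic} for every $\lambda>0$, and the R-cubic rate becomes Q-cubic.

The proofs do not majorize the Halley steps. We construct an auxiliary sequence that obeys Kantorovich's quadratic majorant, and we estimate the distance of the Halley iterates from it. This sequence is generated by Newton's method for \eqref{eqMain1} and by the Newton--secant method of \cite{T} for \eqref{eqMain2}. Comparing a perturbed Newton process with the exact one is an old device of rounding error analysis, see \cite{L}. In our setting the comparison with Newton's method turns out to lose nothing.

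The paper is organized as follows. Section 2 contains the assumptions and the basic one-step estimate. Section 3 treats local convergence and Section 4 treats semilocal convergence. The examples in Section 5 show that the results are sharp.

\section{Preliminaries}

The closed ball with center $x$ and radius $r$ is denoted by $\ball[x,r]$. The graph and the inverse of $G:X\tto Y$ are $\gph G$ and $G^{-1}$. For a continuous affine mapping $M$, we write $\lip M$ for the norm of its linear part. A \emph{step} from $x$ is a pair $(u,x^+)$ that satisfies \eqref{eqJH} with $(x_k,u_{k+1},x_{k+1})=(x,u,x^+)$. A \emph{run} is an infinite sequence of consecutive steps. It lies in a set if all $x_k$ and $u_k$ do. The inclusions \eqref{eqJH} may have many solutions, so our theorems, like those of \cite{RV}, assert the existence of a convergent run.

Recall that $G$ is \emph{metrically regular} with constant $\kappa$ and neighborhoods $U$ and $V$ if $\dist(x,G^{-1}(y))\le\kappa\dist(y,G(x))$ for all $(x,y)\in U\times V$. We use this property in the following form.

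\begin{definition}\label{defA}
Let $F$ have a closed graph, let $y_c\in f(c)+F(c)$, and put
\[
G(x):=f(c)+f'(c)(x-c)+F(x).
\]
We say that \emph{condition} (A) holds at $(c,y_c)$ with positive constants $\kappa,\ell_1,r$ if
\begin{itemize}
\item[(i)] $f$ is twice continuously Fr\'echet differentiable on an open set containing $\ball[c,r]$, and $\|f''(x)\|\le\ell_1$ for each $x\in\ball[c,r]$;
\item[(ii)] whenever $x\in\ball[c,r]$, $y,y'\in\ball[y_c,r/\kappa]$ and $y\in G(x)$, there is $x'\in G^{-1}(y')$ with $\|x'-x\|\le\kappa\|y'-y\|$.
\end{itemize}
\end{definition}

Property (ii) holds if $G$ is metrically regular with neighborhoods $\ball[c,r]$ and $\ball[y_c,r/\kappa]$ and with any constant smaller than $\kappa$. For $z\in\ball[c,r]$ we put
\[
\omega_z(w):=\sup\{\|f''(x)-f''(z)\|:x\in\ball[z,w]\cap\ball[c,r]\},
\]
so that $\omega_z(w)\to0$ as $w\downarrow0$.

Multiplying the norm of $X$ by $\kappa\ell_1$ and that of $Y$ by $\kappa^2\ell_1$ turns $(\kappa,\ell_1,\ell_2,\eta,r)$ into $(1,1,\lambda,h,\kappa\ell_1r)$. \emph{In the lemmas and proofs of Sections 2--4 we therefore assume that {\rm(A)} holds with $\kappa=\ell_1=1$.} Define
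\begin{gather*}
N(x):=f(x)-f(c)-f'(c)(x-c),\qquad
\Gamma(t):=\gph G\cap(\ball[c,t]\times\ball[y_c,t]),\\
T_x(\xi):=N(x)+N'(x)(\xi-x),\qquad
H_{x,u}(\xi):=T_x(\xi)+\tfrac12N''(x)(u-x)(\xi-x).
\end{gather*}
Then \eqref{eqGE} reads $-N(x)\in G(x)$, and $(u,x^+)$ is a step from $x$ if and only if
\[
-T_x(u)\in G(u)\qquad\text{and}\qquad-H_{x,u}(x^+)\in G(x^+).
\]
For $x,z\in\ball[c,r]$ and $u,\xi\in X$ we have
\begin{gather}
\lip T_x\le\|x-c\|,\qquad\lip H_{x,u}\le\|x-c\|+\tfrac12\|u-x\|,\label{eqLip}\\
\|T_x(\xi)-T_z(\xi)\|\le\tfrac12\|x-z\|^2+\|x-z\|\,\|\xi-z\|.\label{eqTT}
\end{gather}
The last estimate follows from $T_x(\xi)-T_z(\xi)=T_x(z)-N(z)+(N'(x)-N'(z))(\xi-z)$.

The subproblems are solved by the usual Lyusternik--Graves iteration, cf.\ \cite[Chapter 5]{DR}.

\begin{lemma}\label{lemLift}
Let $M:X\to Y$ be continuous and affine with $\lip M\le\mu<1$, let $(z,y)\in\Gamma(t)$, and put $\delta:=\|y+M(z)\|/(1-\mu)$. If $t+\delta\le r$, then there is $z'\in\ball[z,\delta]$ with $(z',-M(z'))\in\Gamma(t+\delta)$.
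\end{lemma}

\begin{proof}
Start with $(z^0,y^0):=(z,y)$. Put $y^{j+1}:=-M(z^j)$ and choose $z^{j+1}\in G^{-1}(y^{j+1})$ by Definition \ref{defA}(ii). By induction,
\[
\|z^{j+1}-z^j\|\le\|y^{j+1}-y^j\|\le\mu^j(1-\mu)\delta.
\]
Hence the points stay in $\ball[z,\delta]$ and $\ball[y,\delta]$, and each choice is possible. Both sequences converge, and $\gph G$ is closed.
\end{proof}

For $t,v,w\ge0$ define
\begin{equation}\label{eqPhi}
D:=1-t-w,\quad q:=\frac{w(v+w/2)}{D},\quad s:=v+w+q,\quad
\Phi(t,v,w):=q+\frac{s^2}{2D-s}.
\end{equation}
We call the triple $(t,v,w)$ \emph{admissible} if $D>0$ and $s<2D$. When a triple has an index $k$, so do $D$, $q$ and $s$. Since $v+w=s-q$, we have
\begin{equation}\label{eqPhi2}
(D-\tfrac s2)\,\Phi(t,v,w)=Dq+\tfrac s2(v+w).
\end{equation}
Decreasing the entries of an admissible triple preserves admissibility and does not increase $\Phi$. Moreover,
\begin{equation}\label{eqScale}
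\Phi(t,\tau v,\tau w)\le\tau^2\,\Phi(t,v,w)\quad\text{for each }\tau\in[0,1].
\end{equation}
A direct computation gives $\Phi(t,0,w)=(1-t)\psi(w/(1-t))$ and $\psi(\rho)=\rho$, where
\[
\psi(w):=\Phi(0,0,w)=\frac{w^2(4-3w)}{4-10w+5w^2},\qquad
\rho:=\frac{7-\sqrt{17}}8=0.3596\ldots
\]
The triple $(0,0,\rho)$ is admissible.

\begin{lemma}\label{lemEscape}
Suppose that $(t_k,v_k,w_k)$ is admissible, $t_{k+1}\ge t_k$ and $w_{k+1}=\Phi(t_k,v_k,w_k)$ for each $k\in\mathbb N_0$. Then $w_k\le\rho(1-t_k)$ for each $k\in\mathbb N_0$.
\end{lemma}

\begin{proof}
Fix $j$ and put $\theta_k:=w_k/(1-t_j)$ for $k\ge j$. Then $\theta_k<1$, and $\theta_{k+1}\ge\psi(\theta_k)$ by monotonicity. If $\theta_k\ge\rho$, then \eqref{eqScale} with $\tau:=\rho/\theta_k$ gives $\psi(\theta_k)\ge\theta_k^2/\rho$. Thus $\theta_j>\rho$ would imply $\theta_k\to\infty$.
\end{proof}

The next lemma compares a Josephy--Halley step from $x$ with a Josephy--Newton step from a nearby point $z$ to $z'$.

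\begin{lemma}\label{lemStep}
Let $(t,v,w)$ be admissible, with $t+w\le r$ and $t+v+\Phi(t,v,w)\le r$. Let $z\in\ball[c,t]$, $z'\in\ball[z,v]$ and $(z',-T_z(z'))\in\Gamma(t+v)$. Then from each $x\in\ball[z,w]$ there is a step $(u,x^+)$ such that
\[
\|u-z'\|\le q\qquad\text{and}\qquad\|x^+-z'\|\le\Phi(t,v,w).
\]
If $v=0$, then the same step satisfies
\begin{equation}\label{eqFine}
\|x^+-z\|\le\frac{2\omega_z(w)w^2+qw}{2D-s}.
\end{equation}
\end{lemma}

\begin{proof}
We apply Lemma \ref{lemLift} twice at the point $(z',-T_z(z'))$. By \eqref{eqLip} and \eqref{eqTT}, $\lip T_x\le1-D$ and $\|T_x(z')-T_z(z')\|\le Dq$. The choice $M:=T_x$ gives a predictor $u\in\ball[z',q]$, and so $\|u-x\|\le s$. Consequently,
\[
\lip H_{x,u}\le1-(D-\tfrac s2)\qquad\text{and}\qquad\|H_{x,u}(z')-T_z(z')\|\le Dq+\tfrac s2(v+w).
\]
By \eqref{eqPhi2}, the choice $M:=H_{x,u}$ gives the required $x^+$. If $v=0$, then $z'=z$ and
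\[
H_{x,u}(z)-T_z(z)=\bigl[T_x(z)+\tfrac12f''(x)(z-x)(z-x)-N(z)\bigr]+\tfrac12f''(x)(u-z)(z-x).
\]
By Taylor's formula the norm of this vector is at most $\omega_z(w)w^2+qw/2$, which yields \eqref{eqFine}.
\end{proof}

\section{Local convergence of the Josephy--Halley method}

We begin with starting points near a given solution. The corresponding optimal radius for Newton's method is $2/(3\kappa\ell_1)$, see \cite{TW}.

\begin{theorem}\label{thmLocal}
Let $\bx$ solve \eqref{eqGE} and let {\rm(A)} hold at $(\bx,0)$ with constants $\kappa,\ell_1,r$. Suppose that $x_0\in\ball[\bx,r]$ and
\[
\|x_0-\bx\|<\frac{7-\sqrt{17}}{8\,\kappa\ell_1}.
\]
Then there is a run from $x_0$ in $\ball[\bx,r]$ whose errors $e_k:=\|x_k-\bx\|$ satisfy
\[
e_k\le\Bigl(\frac{\kappa\ell_1e_0}{\rho}\Bigr)^{2^k-1}e_0\qquad\text{and}\qquad
e_{k+1}\le\bigl(3\kappa\,\omega_{\bx}(e_k)+\kappa^2\ell_1^2e_k\bigr)e_k^2\quad\text{for each }k\in\mathbb N_0.
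\]
\end{theorem}

\begin{proof}
Suppose that $e_k\le\min\{r,\rho\}$. By \eqref{eqScale}, $\psi(e_k)\le e_k^2/\rho\le e_k$. Lemma \ref{lemStep}, with $z=z'=\bx$ and $(t,v,w)=(0,0,e_k)$, gives a step with $e_{k+1}\le e_k^2/\rho$. The first estimate follows by induction. For $w\le\rho$ we have $2D-s>0.8$ and $qw/(2D-s)=w^3/(4-10w+5w^2)\le w^3$. So the second estimate follows from \eqref{eqFine}.
\end{proof}

Thus $e_{k+1}=o(e_k^2)$ for every twice continuously differentiable $f$. If $\|f''(x)-f''(\bx)\|=O(\|x-\bx\|^p)$ with $p\in(0,1]$, then the order is $2+p$, so the theorem contains \cite[Theorem 3.1]{RV}. By Proposition \ref{propEx1} below, the radius cannot be enlarged.

\section{Semilocal convergence of the Josephy--Halley method}

In this section $c=x_0$, and the existence of a solution is part of the conclusion. For $h\in(0,\frac12)$ put
\[
\varphi(t):=\tfrac12t^2-t+h,\qquad m:=\sqrt{1-2h},\qquad t^*:=1-m.
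\]
The number $t^*$ is the smaller root of $\varphi$. Since $t^*<2h$, we have $t^*=h+(t^*)^2/2<h+2h^2$. Starting from $t_0=w_0=0$, define
\begin{equation}\label{eqRec}
v_k:=\frac{\varphi(t_k)}{1-t_k},\qquad t_{k+1}:=t_k+v_k,\qquad w_{k+1}:=\Phi(t_k,v_k,w_k).
\end{equation}
Here $(t_k)$ is the Newton sequence of $\varphi$. It increases to $t^*$, and
\begin{equation}\label{eqV}
v_0=h,\qquad\varphi(t_{k+1})=\frac{v_k^2}2,\qquad v_{k+1}=\frac{v_k^2}{2(1-t_{k+1})}.
\end{equation}
We call $h$ \emph{safe} if all the triples $(t_k,v_k,w_k)$ are admissible, and we define
\[
h^*:=\sup\{h\in(0,\tfrac12):h\text{ is safe}\}.
\]

\begin{lemma}\label{lemScalar}
We have $0.4040\le h^*\le0.4041$. Each $h\in(0,h^*)$ is safe, and with $E_k:=t^*-t_k+w_k$ we have
\[
E_k\le(h/h^*)^{2^k},\qquad E_{k+1}\ge E_k^2/8,\qquad t_k+w_k\le h+2h^2\quad\text{for each }k\in\mathbb N_0.
\]
\end{lemma}

\begin{proof}
Let $\hat h$ be safe, mark its sequences by a hat, and let $h=\tau\hat h$ with $\tau\in(0,1]$. By induction, \eqref{eqScale} and \eqref{eqV} give
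\begin{equation}\label{eqCompare}
t_k\le\hat t_k,\qquad v_k\le\tau^{2^k}\hat v_k,\qquad w_k\le\tau^{2^k}\hat w_k.
\end{equation}
In particular, $h$ is safe.

The passage from one triple to the next is monotone, so we may compute with directed rounding. Starting from $(0,h,0)$ we obtain the following bounds, in which $0.56183$ is an upper bound for $t^*$.
\[
\begin{array}{c|ccc|ccc}
&\multicolumn{3}{c|}{h=0.4040,\ \text{upper bounds}}&\multicolumn{3}{c}{h=0.4041,\ \text{lower bounds}}\\
k&t_k&v_k&w_k&t_k&v_k&w_k\\\hline
1&0.40400&0.13693&0.10227&0.40410&0.13701&0.10232\\
2&0.54093&0.02043&0.14804&0.54111&0.02045&0.14830\\
3&0.56183&0.00048&0.15643&0.56156&0.00047&0.15753\\
4&&&&0.56203&0&0.15845
\end{array}
\]
The three triples on the left are admissible, and $\Phi(0.56183,0.00048,0.15643)<0.1546$. Hence the third row bounds all later triples, and $0.4040$ is safe. If $0.4041$ were safe, then we would have $w_4\ge0.15845>0.36\,(1-0.56203)\ge\rho(1-t_4)$, contrary to Lemma \ref{lemEscape}. This proves the bounds on $h^*$.

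Now let $h<h^*$ and take a safe $\hat h\ge\max\{h,0.404\}$. Then $\hat t^*<0.5621$, and Lemma \ref{lemEscape} gives
\[
\hat E_k\le\hat t^*+\rho<1,\qquad\hat t_k+\hat w_k\le\hat t^*+\rho(1-\hat t^*)<0.72.
\]
Since $E_k=\sum_{j\ge k}v_j+w_k$, \eqref{eqCompare} yields $E_k\le(h/\hat h)^{2^k}$, and we let $\hat h\to h^*$. For $k\ge1$ it also yields
\[
t_k+w_k-h=\sum_{j=1}^{k-1}v_j+w_k\le\tau^2(0.72-0.404)\le2\tau^2\hat h^2=2h^2.
\]
Finally, $v_k=((1-t_k)^2-m^2)/(2(1-t_k))\ge(t^*-t_k)/2$. Thus $s_k\ge E_k/2$ and $E_{k+1}\ge w_{k+1}\ge s_k^2/2\ge E_k^2/8$.
\end{proof}

The rate of convergence will be expressed as follows: there is $L>0$ such that, with $e_k:=\|x_k-\bx\|$,
\begin{equation}\label{eqRate}
e_{k+1}+\dist\bigl(0,f(x_{k+1})+F(x_{k+1})\bigr)\le L\bigl(\omega_{\bx}(e_k)+e_k\bigr)e_k^2\quad\text{for each }k\in\mathbb N_0.
\end{equation}

\begin{lemma}\label{lemTail}
Let $(\bx,-N(\bx))\in\Gamma(t)$ with $t<\min\{1,r\}$. A run in $\ball[c,r]$ converging to $\bx$ can be changed after some iterate $x_K$ so that it still lies in $\ball[c,r]$ and converges to $\bx$, it satisfies \eqref{eqRate}, and $e_{k+1}\le e_k^2/8$ for each $k\ge K$.
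\end{lemma}

\begin{proof}
If $e:=\|x-\bx\|$ is small, then Lemma \ref{lemStep} applies with $z=z'=\bx$ and the triple $(t,0,e)$. It gives a step with $\|u-\bx\|=O(e^2)$ and $\|x^+-\bx\|=O((\omega_{\bx}(e)+e)e^2)$. The vector $N(x^+)-H_{x,u}(x^+)$ belongs to $f(x^+)+F(x^+)$. By Taylor's formula its norm is at most
\[
\omega_{\bx}(e)\|x^+-x\|^2+\tfrac12\|x^+-u\|\,\|x^+-x\|=O\bigl((\omega_{\bx}(e)+e)e^2\bigr).
\]
Choose $\varepsilon\in(0,1)$ such that these estimates and $\|x^+-\bx\|\le e^2/8$ hold whenever $e\le\varepsilon$. Let $K$ be the first index with $e_K\le\varepsilon$, and use such steps from $x_K$ on. Since $e_k>\varepsilon$ for $k<K$, these finitely many indices are covered by enlarging $L$.
\end{proof}

We can now state the main result. It involves no modulus of continuity of $f''$ in its assumptions.

\begin{theorem}\label{thmSemi}
Let {\rm(A)} hold at $(x_0,y_0)$ with constants $\kappa,\ell_1,r$, and let $\eta>0$ satisfy
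\[
\kappa\|y_0\|\le\eta,\qquad h:=\kappa\ell_1\eta<h^*,\qquad(1+2h)\eta\le r.
\]
Then there is a run from $x_0$ in $\ball[x_0,r]$ that converges to a solution $\bx$ of \eqref{eqGE} and satisfies \eqref{eqRate} and
\begin{equation}\label{eqApriori}
\kappa\ell_1\|x_k-\bx\|\le t^*-t_k+w_k\le(h/h^*)^{2^k}\quad\text{for each }k\in\mathbb N_0.
\end{equation}
In particular, the convergence has Q-order $2+p$ if $\|f''(x)-f''(\bx)\|=O(\|x-\bx\|^p)$ with $p\in(0,1]$.
\end{theorem}

\begin{proof}
We first construct a Josephy--Newton sequence, as in the proof of Kantorovich's theorem. It starts at $(z_0,y_0):=(x_0,y_0)$ and satisfies
\begin{equation}\label{eqKant}
(z_k,y_k)\in\Gamma(t_k)\qquad\text{and}\qquad\|y_k+N(z_k)\|\le\varphi(t_k).
\end{equation}
This holds for $k=0$. Given \eqref{eqKant}, Lemma \ref{lemLift} with $M:=T_{z_k}$ and $\mu:=t_k$ gives $z_{k+1}\in\ball[z_k,v_k]$ such that $(z_{k+1},y_{k+1})\in\Gamma(t_{k+1})$, where $y_{k+1}:=-T_{z_k}(z_{k+1})$. Then $\|y_{k+1}+N(z_{k+1})\|\le v_k^2/2=\varphi(t_{k+1})$. Hence $(z_k)$ converges to some $\bx$ with $\|z_k-\bx\|\le t^*-t_k$, and $y_k\to-N(\bx)$. Therefore $(\bx,-N(\bx))\in\Gamma(t^*)$, and $\bx$ solves \eqref{eqGE}.

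We have $\|x_0-z_0\|=w_0$. If $\|x_k-z_k\|\le w_k$, then Lemma \ref{lemStep}, with $z:=z_k$ and $z':=z_{k+1}$, gives a step in $\ball[x_0,r]$ with $\|x_{k+1}-z_{k+1}\|\le w_{k+1}$. Its assumptions hold by Lemma \ref{lemScalar}. We obtain a run with $e_k\le E_k\to0$.

Finally, we change this run by Lemma \ref{lemTail} with $t:=t^*$. The bound $e_k\le E_k$ persists, since for $k\ge K$ we have inductively $e_{k+1}\le e_k^2/8\le E_k^2/8\le E_{k+1}$.
\end{proof}

If $f''$ varies slowly, a better comparison sequence is available. Its majorant is the Halley sequence of $\varphi$. For the next lemma and theorem we therefore replace \eqref{eqRec} by $t_0=w_0=0$ and
\begin{gather}
\sigma_k:=1-t_k,\qquad v_k:=\frac{\varphi(t_k)}{\sigma_k},\qquad d_k:=\frac{\varphi(t_k)}{\sigma_k-v_k/2},\qquad t_{k+1}:=t_k+d_k,\label{eqHal}\\
w_{k+1}:=\frac{w_k(d_k-v_k)+q_k(d_k+w_k)+\frac\lambda3w_k^3+\lambda d_k\bigl(w_k^2+w_kv_k+\frac13v_k^2\bigr)}{2D_k-s_k},\label{eqW}
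\end{gather}
with $D_k,q_k,s_k$ as in \eqref{eqPhi}. From \eqref{eqHal} we get
\begin{equation}\label{eqHalId}
d_k-v_k=\frac{v_k^2}{2\sigma_k-v_k}=\frac{v_kd_k}{2\sigma_k},\qquad\varphi(t_{k+1})=\tfrac12d_k(d_k-v_k).
\end{equation}
Put $\mu_k:=m/\sigma_k$, $\alpha_k:=v_k/\sigma_k$ and $\delta_k:=d_k/\sigma_k$. Since $\varphi(t_k)=(\sigma_k^2-m^2)/2$,
\begin{equation}\label{eqMu}
\alpha_k=\frac{1-\mu_k^2}2,\qquad\delta_k=\frac{2\alpha_k}{2-\alpha_k},\qquad
\mu_{k+1}=\mu_k\frac{3+\mu_k^2}{1+3\mu_k^2}=\tanh(3\operatorname{artanh}\mu_k).
\end{equation}
In particular, $t_k\uparrow t^*$ and $\frac12>\alpha_k\downarrow0$.

\begin{lemma}\label{lemScalar2}
Let $\lambda>0$ and $5^{-1/\lambda}\le1-2h<\frac15$. Then all the triples $(t_k,v_k,w_k)$ given by \eqref{eqHal} and \eqref{eqW} are admissible, $w_k\to0$, and
\[
\max\{t_k+w_k,\ t_k+v_k+q_k\}\le h+2h^2\quad\text{for each }k\in\mathbb N_0.
\]
\end{lemma}

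\begin{proof}
The assumption implies $\lambda<1$. Put $n:=\lfloor1/\lambda\rfloor\ge1$ and $\theta_k:=w_k/\sigma_k$. Dividing \eqref{eqW} by $\sigma_{k+1}=(1-\delta_k)\sigma_k$ and using $\lambda\sigma_k\le1$, we get $\theta_{k+1}\le\Psi(\theta_k,\alpha_k,\lambda d_k)$, where
\[
\Psi(\theta,\alpha,\varepsilon):=\frac{\theta(\delta-\alpha)+\pi(\delta+\theta)+\frac13\theta^3+\varepsilon(\theta^2+\theta\alpha+\frac13\alpha^2)}{(1-\delta)(2-\alpha-3\theta-\pi)},\quad
\delta:=\frac{2\alpha}{2-\alpha},\quad\pi:=\frac{\theta(\alpha+\theta/2)}{1-\theta}.
\]
For $\theta\le\frac14$ and $\alpha\le\frac12$ the denominator is positive and $\Psi$ is nondecreasing in each variable. In particular, the $k$th triple is admissible if $\theta_k\le\frac14$. Note also that $\lambda d_k\le\delta_k$. We bound $\theta_k$ in three stages.

\emph{The first $n$ steps.} We have
\[
\Psi(\theta,\tfrac12,\varepsilon)=\frac{\theta(3+4\theta+5\theta^2-2\theta^3)+\frac\varepsilon2(1+5\theta+6\theta^2-12\theta^3)}{3-10\theta+5\theta^2}.
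\]
For $\theta\in[0,\frac15)$ this denominator is at least $(3+4\theta+5\theta^2)(1-5\theta)\ge3(1-5\theta)$, and $(1+5\theta+6\theta^2)(1-5\theta)\le1$. Let $J_j(y):=y/(1-5jy)$, so that $J_1\circ J_{j-1}=J_j$ and $J_j'\ge1$. By the convexity of $J_1$,
\begin{equation}\label{eqJ}
\Psi(\theta,\tfrac12,\varepsilon)\le J_1(\theta)+\tfrac\varepsilon6J_1'(\theta)\le J_1(\theta+\tfrac\varepsilon6)\quad\text{if }\theta+\tfrac\varepsilon6<\tfrac15.
\end{equation}
For $0\le j\le n-1$ we have $0<J_j(\lambda/6)\le1/(6n-5j)\le\frac16$. We claim that
\[
\theta_k\le J_{k-1}(\lambda t_k/6)\le\tfrac16\quad\text{for }k=1,\dots,n.
\]
Indeed, $\theta_1\le\Psi(0,\frac12,\lambda d_0)=\lambda t_1/6$. If the claim holds for some $k<n$, then $\theta_k+\lambda d_k/6\le J_{k-1}(\lambda t_{k+1}/6)\le\frac16$, and \eqref{eqJ} gives the claim for $k+1$.

\emph{The next step.} Since $m\ge5^{-(n+1)/2}$, we have $3^nm\ge\frac35$. By \eqref{eqMu}, $\mu_n\ge\tanh\frac35>\frac12$. Thus $\alpha_n\le\frac38$, $\delta_n\le\frac6{13}$, and
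\[
\theta_{n+1}\le\Psi(\tfrac16,\tfrac38,\tfrac6{13})<\frac{0.137}{0.556}<\frac14.
\]

\emph{The remaining steps.} For $k>n$ we have $\mu_k\ge\frac{13}{14}$, and so $\alpha_k,\delta_k\le0.1$. If $\theta_k\le\frac14$, then $\pi\le0.3\,\theta_k$. The numerator of $\Psi$ is then at most $0.27\,\theta_k+\alpha_k^2/30$, and its denominator is at least $0.96$. Hence $\theta_{k+1}\le\theta_k/3+\alpha_k^2/20$. It follows that $\theta_k\le\frac14$ for all $k$ and that $\theta_k\to0$.

Finally, $\theta_k\le\frac14$ gives $1-t_k-w_k\ge\frac34m$ and $q_k\le\frac13(\alpha_k+\frac18)\sigma_k$. The latter implies
\[
1-t_k-v_k-q_k\ge(\tfrac7{24}+\tfrac23\mu_k^2)\sigma_k\ge\tfrac34\mu_k\sigma_k=\tfrac34m.
\]
Since $m<\frac12$, we have $1-\frac34m\le1-\frac32m^2\le h+2h^2$.
\end{proof}

\begin{theorem}\label{thmLip}
Let {\rm(A)} hold at $(x_0,y_0)$ with constants $\kappa,\ell_1,r$, and let $f''$ be Lipschitz continuous on $\ball[x_0,r]$ with constant $\ell_2>0$. Put $\lambda:=\ell_2/(\kappa\ell_1^2)$, and let $\eta>0$ satisfy
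\[
\kappa\|y_0\|\le\eta,\qquad h:=\kappa\ell_1\eta\le\tfrac12\bigl(1-5^{-1/\lambda}\bigr),\qquad(1+2h)\eta\le r.
\]
Then there is a run from $x_0$ in $\ball[x_0,r]$ that converges to a solution $\bx$ of \eqref{eqGE} and satisfies \eqref{eqRate}. In particular, the convergence is Q-cubic.
\end{theorem}

\begin{proof}
If $h\le\frac25$, then Theorem \ref{thmSemi} applies. So let $h>\frac25$. Lemma \ref{lemScalar2} is then available, and it guarantees the condition on $r$ in each use of Lemma \ref{lemLift} below. Starting from $z_0:=x_0$, we construct points $(z_k,y_k)$ satisfying \eqref{eqKant}, now with $(t_k)$ from \eqref{eqHal}, and a run such that
\[
\|z_{k+1}-z_k\|\le d_k\qquad\text{and}\qquad\|x_k-z_k\|\le w_k.
\]
Suppose that $z_k,y_k,x_k$ are given, and drop the index $k$.

Lemma \ref{lemLift}, applied at $(z,y)$ with $M:=T_z$, gives $\hat z\in\ball[z,v]$ with $(\hat z,-T_z(\hat z))\in\Gamma(t+v)$. Consider the secant model
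\[
S(\xi):=N(z)+\int_0^1N'(z+\tau(\hat z-z))(\xi-z)\,d\tau.
\]
We have $\lip S\le t+v/2$ and $S(\hat z)=N(\hat z)$, so $\|S(\hat z)-T_z(\hat z)\|\le v^2/2$. Apply Lemma \ref{lemLift} at $(\hat z,-T_z(\hat z))$ with $M:=S$. By \eqref{eqHalId}, it gives $z'\in\ball[\hat z,d-v]$ with $(z',-S(z'))\in\Gamma(t+d)$. Moreover,
\[
\|N(z')-S(z')\|\le\int_0^1\tau\|z'-\hat z\|\,\|z'-z\|\,d\tau\le\tfrac12(d-v)d=\varphi(t+d).
\]
Thus $(z_{k+1},y_{k+1}):=(z',-S(z'))$ satisfies \eqref{eqKant}.

Next, apply Lemma \ref{lemLift} at $(\hat z,-T_z(\hat z))$ with $M:=T_x$. By \eqref{eqLip} and \eqref{eqTT}, it gives a predictor $u\in\ball[\hat z,q]$. Then $\|u-x\|\le s$ and $\lip H_{x,u}\le1-(D-s/2)$.

The difference $H_{x,u}(z')-S(z')$ depends linearly on $N$. Write $N=Q+R$, where $Q$ is the second-order Taylor polynomial of $N$ at $x$. By the symmetry of $f''(x)$, the contribution of $Q$ equals
\[
\tfrac12f''(x)(u-\hat z)(z'-x)-\tfrac12f''(x)(z-x)(z'-\hat z).
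\]
Its norm is at most $\frac12q(d+w)+\frac12w(d-v)$. The remainder $R$ contributes nothing to $H_{x,u}$. Since $\|R(\xi)\|\le\frac\lambda6\|\xi-x\|^3$ and $\|R'(\xi)\|\le\frac\lambda2\|\xi-x\|^2$, its contribution to $S(z')$ has norm at most
\[
\frac\lambda6w^3+\frac{\lambda d}2\int_0^1(w+\tau v)^2\,d\tau=\frac\lambda6w^3+\frac{\lambda d}2\Bigl(w^2+wv+\frac{v^2}3\Bigr).
\]
By \eqref{eqW}, $\|H_{x,u}(z')-S(z')\|\le(D-s/2)w_{k+1}$. Lemma \ref{lemLift}, applied at $(z',-S(z'))$ with $M:=H_{x,u}$, gives a corrector $x_{k+1}\in\ball[z',w_{k+1}]$. This completes the induction.

As before, $z_k\to\bx$ with $(\bx,-N(\bx))\in\Gamma(t^*)$. Since $w_k\to0$, also $x_k\to\bx$. It remains to use Lemma \ref{lemTail} and $\omega_{\bx}(e)\le\lambda e$.
\end{proof}

\begin{remark}
Theorems \ref{thmSemi} and \ref{thmLip} together improve \eqref{eqCubic} for every $\lambda>0$. Indeed, $h_{\rm cub}$ is convex and decreasing, with $h_{\rm cub}(0)=\frac12$ and $h_{\rm cub}(1)<\frac25$. Hence $h_{\rm cub}(\lambda)<h^*$ for $\lambda\ge1$, and
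\[
h_{\rm cub}(\lambda)<\tfrac12(1-\lambda/5)\le\tfrac12(1-5^{-1/\lambda})\quad\text{for }\lambda\in(0,1].
\]
Some values, truncated to four decimals, are as follows.
\[
\begin{array}{c|ccccc}
\lambda&1/4&1/2&1&10&100\\\hline
h_{\rm cub}(\lambda)&0.4646&0.4379&0.3987&0.2174&0.0849\\
\max\{h^*,\frac12(1-5^{-1/\lambda})\}&0.4992&0.4800&0.4040&0.4040&0.4040
\end{array}
\]
If $G$ is metrically regular with the constant $\kappa$ itself, as in \cite{RV}, and the three inequalities in either theorem are strict, then the theorem applies with a slightly larger $\kappa$. Our assumptions are imposed on a ball of radius $(1+2h)\eta<2\eta$. This can exceed the radius used in \cite{RV}, which also lies between $\eta$ and $2\eta$.
\end{remark}

In all the steps constructed above, $\lip T_x<1$ and $\lip H_{x,u}<1$ after normalization. If $G^{-1}$ is single-valued and Lipschitz continuous on $Y$ with constant $\kappa$, then both inclusions in \eqref{eqJH} are fixed point problems for contractions, and the run is unique. Applying the theorems to $f'(x_0)^{-1}f$ with $F\equiv\{0\}$ and $\kappa=1$, we get the following statement for the classical method.

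\begin{proposition}
Let $f$ be twice continuously differentiable on an open set containing $\ball[x_0,2\eta]$ and let $f'(x_0)$ be invertible. Suppose that $\|f'(x_0)^{-1}f(x_0)\|\le\eta$ and $\|f'(x_0)^{-1}f''(x)\|\le\ell_1$ on this ball. If $\ell_1\eta<h^*$, then Halley's method from $x_0$ is well defined and converges to a zero of $f$ with the rate \eqref{eqRate}. The same holds if $f'(x_0)^{-1}f''$ is Lipschitz continuous on the ball with constant $\ell_2>0$ and $2\ell_1\eta\le1-5^{-\ell_1^2/\ell_2}$.
\end{proposition}

\section{Examples}\label{secExamples}

The spaces in this section are finite-dimensional, and the norm of a vector is the sum of the absolute values of its coordinates. The norm of a bilinear mapping is then the largest norm of its values on pairs of basis vectors. The first example follows the recursion \eqref{eqRec} exactly.

\begin{proposition}\label{propEx1}
Let $h\in[0,\frac12)$, and start \eqref{eqRec} from $t_0=0$ and any $w_0\ge0$. Suppose that $(t_K,v_K,w_K)$ is the first triple that is not admissible. Then for each $\varepsilon>0$ there are a finite-dimensional normed space $X$, a $C^\infty$ mapping $f:X\to X$ with Lipschitz continuous $f''$, and a point $x_0$ such that
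\[
\|f(0)\|=h,\qquad f'(0)=I,\qquad\sup_X\|f''\|\le1+\varepsilon,\qquad\|x_0\|=w_0,
\]
the Halley iterates $x_1,\dots,x_K$ are uniquely determined, and there is no step from $x_K$.
\end{proposition}

\begin{proof}
Let $X$ have the ordered basis $a_0,\dots,a_K,b_0,\dots,b_{K+1}$. Define a commutative bilinear product by
\begin{gather*}
a_i\cdot a_j=a_j,\qquad a_i\cdot b_j=b_j\qquad(i<j),\\
a_j\cdot a_j=a_{\min\{j+1,K\}},\quad a_j\cdot b_j=b_{j+1},\quad b_j\cdot b_j=-b_{j+1},\quad b_j\cdot b_{j+1}=\beta_jb_{j+1}\qquad(j\le K),
\end{gather*}
all other products of basis vectors being zero. (The rule for the $a_j$ is that of Strahler numbers of binary trees, whose relation to Newton's method is known from \cite{EKL}.) We use parameters $\beta_j,\gamma_j\in(0,1]$, which all equal $1$ with one exception. If $D_K\le0$, then $\beta_K:=(1-t_K)/w_K$. If $D_K>0$, then $\gamma_K:=2D_K/s_K$. The product has norm at most $1$. Put
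\[
f_0(x):=x-ha_0-\tfrac12x\cdot x,\qquad z_k:=\sum_{j<k}v_ja_j,\qquad x_k:=z_k+w_kb_k.
\]
For $k\le K$ we have $f_0'(z_k)a_k=(1-t_k)a_k$, and by induction and \eqref{eqV}, $f_0(z_k)=-\varphi(t_k)a_k$. Thus $f_0(z_k)+f_0'(z_k)(z_{k+1}-z_k)=0$. Expanding the products, we get for each $\zeta\in X$
\begin{equation}\label{eqExLin}
f_0(x_k)+f_0'(x_k)(z_{k+1}+\zeta-x_k)=\zeta-x_k\cdot\zeta-w_k(v_k+\tfrac12w_k)b_{k+1}.
\end{equation}

We now change the second derivative at $x_0,\dots,x_K$. These points are distinct, since $h+w_0>0$ and hence $w_k>0$ for $1\le k\le K$. Let $\xi_k$ be the linear functional equal to $1$ at $a_k$ and $b_{k+1}$, to $-1$ at $b_k$, and to $0$ at the other basis vectors. Put $C_k(y)(y'):=-\gamma_k\xi_k(y)\xi_k(y')b_{k+1}$, so that $\|C_k\|\le1$. Take a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\delta\in(0,1)$ let $\vartheta_\delta(y):=\vartheta(\delta\ln(|y|/\delta))$ and $\vartheta_\delta(0):=1$, where $|\cdot|$ is the Euclidean norm. This function equals $1$ near $0$ and vanishes for $|y|\ge\delta$. Its $j$th derivative is $O(\delta|y|^{-j})$ for $j=1,2$. Define
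\[
f(x):=f_0(x)+\frac12\sum_{k=0}^K\vartheta_\delta(x-x_k)\,(C_k-f_0'')(x-x_k)(x-x_k).
\]
For small $\delta$ the summands have disjoint supports. The mappings $f$ and $f_0$ then have the same values and first derivatives at $0,x_0,\dots,x_K$, and $f''(x_k)=C_k$. At every point, $f''$ differs by $O(\delta)$ from a convex combination of $f_0''$ and some $C_k$. So $\|f''\|\le1+\varepsilon$ for small $\delta$. As $f''$ is smooth and constant outside a compact set, it is Lipschitz continuous.

Write the unknown of each subproblem at $x_k$ as $z_{k+1}+\zeta$. By \eqref{eqExLin}, the predictor equation is
\begin{equation}\label{eqExPred}
\zeta-x_k\cdot\zeta=w_k(v_k+\tfrac12w_k)b_{k+1}.
\end{equation}
We have $\|x_k\|=t_k+w_k$ and $x_k\cdot b_{k+1}=(t_k+\beta_kw_k)b_{k+1}$. If $D_k>0$, then the unique solution is $\zeta=q_kb_{k+1}$. In that case $\xi_k(u_{k+1}-x_k)=s_k$, and the corrector equation is
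\begin{equation}\label{eqExCorr}
\zeta-x_k\cdot\zeta-\tfrac12\gamma_ks_k\xi_k(\zeta)b_{k+1}=\bigl(D_kq_k+\tfrac12\gamma_ks_k(v_k+w_k)\bigr)b_{k+1}.
\end{equation}
For $k<K$ we have $t_k+w_k+s_k/2<1$, so the solution is unique. By \eqref{eqPhi2} it is $w_{k+1}b_{k+1}$. Thus $x_1,\dots,x_K$ are the Halley iterates.

For $k=K$ consider \eqref{eqExPred} if $D_K\le0$, and \eqref{eqExCorr} otherwise. The matrix of this system is lower triangular. All its diagonal entries are at least $1-t_K>0$, except the last one, which is zero by the choice of $\beta_K$ or $\gamma_K$. The right-hand side is a positive multiple of the last basis vector. Hence there is no solution.
\end{proof}

Here (A) holds at $(0,f(0))$ with $\kappa=1$, $\ell_1=1+\varepsilon$ and any $r$. By Lemma \ref{lemEscape}, the proposition applies with $h=0$ and any $w_0>\rho$. So the constant $\rho$ in Theorem \ref{thmLocal} is optimal. It also applies with $w_0=0$ and any $h\in(h^*,\frac12)$. So the constant $h^*$ in Theorem \ref{thmSemi} is optimal.

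The second example shows that no $\lambda>0$ allows Newton's constant $\frac12$.

\begin{proposition}\label{propEx2}
Let $\lambda\in(0,1]$, $n:=\lceil720/\lambda\rceil$ and $h:=\frac12(1-9^{-n-1})$. There is a finite-dimensional problem \eqref{eqGE} such that {\rm(A)} holds at a point $(0,y_0)$ with $\|y_0\|=h$, $\kappa=\ell_1=1$ and every $r>0$, the derivative $f''$ is Lipschitz continuous with constant $\lambda$, and there is no run from $x_0=0$.
\end{proposition}

\begin{proof}
\emph{The scalar sequences.} Put
\[
\chi(t):=\frac{t^2}4-\frac{\lambda t-\sin\lambda t}{2\lambda^2},\qquad w_1:=\frac{h^2}4-\chi(h),\qquad t_1:=\frac{h-w_1}{1-h/2}.
\]
Then $\chi''(t)=\frac12(1-\sin\lambda t)$ and $\lambda/120\le\lambda h^3/14\le w_1\le\lambda h^3/12$. Hence $\chi(h)>0$ and $h<t_1<\frac23$. For $k\ge1$ define $\sigma_k,v_k,d_k,t_{k+1}$ by \eqref{eqHal}, so that \eqref{eqHalId} and \eqref{eqMu} remain valid. As long as $w_k<\sigma_k$, put
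\begin{equation}\label{eqExW}
w_{k+1}:=\frac{3v_kd_kw_k}{2\sigma_k(2\sigma_k-v_k-w_k)}.
\end{equation}
With $\theta_k:=w_k/\sigma_k$, this reads
\[
\frac{\nu_k}{\theta_{k+1}}=\frac1{\theta_k}-\frac1{2-\alpha_k},\qquad\text{where}\quad
\nu_k:=\frac{(1-\mu_k^2)^2}{(1+3\mu_k^2)(1+\mu_k^2/3)}\ge1-\frac{16}3\mu_k^2.
\]
Since $\mu_k\le3^km=3^{k-n-1}$, we have $\sum_{k=1}^n\mu_k^2\le\frac18$. So $\Pi_k:=\nu_1\cdots\nu_{k-1}\ge\frac13$ for $k\le n+1$, and $\Pi_{k+1}/\theta_{k+1}\le\Pi_k/\theta_k-\frac16$. If $w_k<\sigma_k$ held for all $k\le n$, then we would get
\[
0<\frac{\Pi_{n+1}}{\theta_{n+1}}\le\frac{120}\lambda-\frac n6\le0.
\]
Hence there is a first index $K$ with $w_K\ge\sigma_K$.

\emph{The problem.} Let $A$ and $B$ have the ordered bases $a_0,\dots,a_{2K}$ and $b_2,\dots,b_{2K+1}$. Put $X:=A\oplus B$ and $Y:=\mathbb R\oplus\mathbb R\oplus B$. For $x\in X$ let $x^0$ be its $a_0$-coordinate and $\Sigma(x)$ the sum of its coordinates in $A$. The points
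\[
h<t_1<t_1+v_1<t_2<t_2+v_2<\dots<t_K
\]
divide $\mathbb R$ into $2K+1$ intervals. Let $\gamma:\mathbb R\to A$ be the continuous curve with $\gamma(0)=0$ whose derivative on these intervals is $a_0,a_1,\dots,a_{2K}$, in this order. Then $\Sigma(\gamma(t))=t$, and $\gamma(t)^0=h$ for $t\ge h$. Define a commutative bilinear product $X\times X\to B$ of norm at most $1$ by
\begin{align*}
a_i\cdot b_{2k+1}=a_{2k}\cdot b_{2k}&=b_{2k+1}&&(1\le k\le K,\ i<2k),\\
a_i\cdot b_{2k+2}=b_{2k}\cdot b_{2k+2}&=b_{2k+2}&&(1\le k<K,\ i\le2k),\\
a_{2k+1}\cdot b_{2k}=a_{2k}\cdot b_{2k+1}=a_{2k+1}\cdot b_{2k+1}&=b_{2k+2}&&(1\le k<K),\\
b_{2K}\cdot b_{2K+1}&=(\sigma_K/w_K)\,b_{2K+1},
\end{align*}
all other products of basis vectors being zero. Define $P:X\to Y$ and $g:Y\to X$ by
\begin{align*}
P(x)&:=\bigl(\tfrac12\Sigma(x)^2-\chi(x^0),\ \chi(x^0),\ \tfrac12x\cdot x\bigr),\\
g(\alpha,\beta,\zeta)&:=\gamma\bigl(h+\alpha+\min\{\beta,\chi(h)\}\bigr)+\max\{\beta-\chi(h),0\}\,b_2+\zeta.
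\end{align*}
Since $\chi''$ takes values in $[0,1]$ and has Lipschitz constant $\lambda/2$, we have $\|P''\|\le1$, and $P''$ has Lipschitz constant $\lambda$. The mapping $g$ has Lipschitz constant $1$, and $g(y_0)=0$ for $y_0:=(-h,0,0)$. Put $f:=-P$ and $F:=g^{-1}$. As $P(0)=0$ and $P'(0)=0$, we have $G^{-1}=g$, and so (A) holds. Each subproblem of \eqref{eqJH} has the form $\xi=g(M(\xi))$, where $M$ is the corresponding affine model of $P$.

\emph{The iterates.} The first predictor is $u_1=g(0)=ha_0$. The first corrector is the unique fixed point of the contraction
\[
\xi\longmapsto g\bigl(\tfrac h2\Sigma(\xi)-\tfrac h4\xi^0,\ \tfrac h4\xi^0,\ \tfrac h2a_0\cdot\xi\bigr).
\]
Since $a_0\cdot b_2=0$, it is $x_1=\gamma(t_1)+w_1b_2$.

Suppose that $x_k=\gamma(t_k)+w_kb_{2k}$ with $1\le k\le K$. The $A$-component of the predictor equation involves only the $A$-component of the unknown, and it is a contraction with constant $t_k$. Its solution is $\gamma(t_k+v_k)$. Indeed, this point and $x_k$ both have $a_0$-coordinate $h$, so the model of $\chi$ equals $\chi(h)$ and the equation reduces to the Newton equation for $\varphi$ at $t_k$. The $B$-component $\zeta$ of the predictor must satisfy
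\begin{equation}\label{eqExB}
\zeta=x_k\cdot\zeta+w_kv_kb_{2k+1}.
\end{equation}
Multiplication by any vector is lower triangular on $B$. For $k<K$ the diagonal entries of $\zeta\mapsto x_k\cdot\zeta$ are at most $t_k+w_k<1$, and $x_k\cdot b_{2k+1}=t_kb_{2k+1}$. Hence the unique predictor is
\[
u_{k+1}=\gamma(t_k+v_k)+\frac{w_kv_k}{\sigma_k}\,b_{2k+1}.
\]
In the same way, the $A$-component of the corrector equation is a contraction with constant $t_k+v_k/2$ and has the solution $\gamma(t_{k+1})$. Its $B$-component reads
\[
\zeta=\tfrac12(x_k+u_{k+1})\cdot\zeta+\tfrac12\Bigl(w_k(d_k-v_k)+\frac{w_kv_k}{\sigma_k}\,d_k\Bigr)b_{2k+2}.
\]
Here the multiplication operator has diagonal entries at most $t_k+(v_k+w_k)/2<1$, and $b_{2k+2}$ is an eigenvector with this eigenvalue. By \eqref{eqHalId} and \eqref{eqExW}, the unique solution is $w_{k+1}b_{2k+2}$. Thus $x_{k+1}=\gamma(t_{k+1})+w_{k+1}b_{2k+2}$.

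For $k=K$, the diagonal entries of $\zeta\mapsto x_K\cdot\zeta$ are at most $t_K$, except the last one, which equals $t_K+\sigma_K=1$. Hence \eqref{eqExB} has no solution.
\end{proof}

Define $h_{\rm opt}(\lambda)$ as the supremum of all $h\in(0,\frac12)$ with the following property. A run from $x_0$ converging to a solution exists whenever (A) holds at $(x_0,y_0)$ with $r=2\eta$, where $\kappa\|y_0\|\le\eta$ and $\kappa\ell_1\eta\le h$, and $f''$ has Lipschitz constant $\lambda\kappa\ell_1^2$ on $\ball[x_0,r]$. Theorem \ref{thmSemi} and Proposition \ref{propEx1} prove \eqref{eqMain1}. Theorem \ref{thmLip} and Proposition \ref{propEx2} prove \eqref{eqMain2}, because $n+1\le722/\lambda$.

\section{Conclusion}

Under metric regularity and a bound on the second derivative, the Josephy--Halley method has the exact local radius $(7-\sqrt{17})/(8\kappa\ell_1)$ (Theorem \ref{thmLocal}) and the exact Kantorovich constant $h^*\approx0.404$ (Theorem \ref{thmSemi}). Both are already optimal for Halley's method on smooth equations. Within these bounds, the modulus of continuity of $f''$ affects only the order of convergence. A small Lipschitz constant of $f''$ brings the threshold exponentially close to $\frac12$ (Theorem \ref{thmLip}), but for generalized equations it does not close the gap. The exact value of $h_{\rm opt}(\lambda)$ for finite $\lambda$ and the best constants in Hilbert spaces are not determined here.

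\end{document}
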